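\documentclass[1p,number]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\matQ}{{\bf Q}}

\begin{document}

\title{Sharp variance bounds for Brownian motion reflected at Markov-modulated barriers, with applications to fluid queues and dividend payouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the model of D'Auria and Kella, in which one finite irreducible Markov chain modulates a Brownian motion and its two reflecting barriers. Assuming a positive diffusion coefficient and distinct barriers in each state, we ask how far the modulation can reduce the asymptotic variance of the regulators. We prove that the sum of the two regulators has asymptotic variance at least $\bar\sigma^2/3$, where $\bar\sigma^2$ is the stationary mean of the squared diffusion coefficient. Equality holds only when there is no drift and nothing is modulated. If the lower barrier is fixed and all drifts are nonnegative, the same bound holds for the upper regulator alone. If both barriers may move, the upper regulator can be made much more regular. For an unmodulated input with nonnegative drift and variance $\sigma^2$, the infimum of its asymptotic variance over all barriers driven by $N$ states is $(2+o(1))\,\sigma^2\log N/N$ as $N\to\infty$.
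\end{abstract}

\maketitle

\section{Introduction}

When a storage process is kept between two barriers, the regulators are often of more interest than the content. The upper regulator $U$ is the overflow of a buffer or the dividend stream of a company. The lower regulator $L$ is the unused capacity or the injected capital. A standard measure of the irregularity of such a cumulative process $Y$ is its asymptotic variance
\[
v[Y]=\lim_{t\to\infty}\frac{\Var Y(t)}{t}\ .
\]

For a Brownian motion between fixed barriers these variances were computed by Berger and Whitt \cite{BW} and Williams \cite{Wi}. With zero drift and variance $\sigma^2$, one has $v[U]=v[L+U]=\sigma^2/3$ whatever the distance between the barriers. The same factor $1/3$ appears in the output of a critically loaded queue with a large finite buffer, where it is known as the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs), see \cite{NW,Na}. It also appears in the fluctuations of the truncated variation of a diffusion \cite{LM}. For a Markov-modulated input between fixed barriers, Ivanovs \cite{Iv} described the regulators through their inverses and recovered the results of \cite{Wi}.

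D'Auria and Kella \cite{DK} let the Markov chain move the barriers as well. They computed the stationary distribution and studied buffers and dividend barriers that are synchronized with the chain. Their model leaves a great deal of freedom, since the number of states, the transition rates and the barriers can all be chosen. The works above compute the characteristics of a given system. To the best of our knowledge, there has been no lower bound on the variances that holds over all these choices.

Here we give three such bounds, for positive diffusion coefficients and distinct barriers in each state. Let $\bar\sigma^2$ be the stationary mean of the squared diffusion coefficient. First, $v[L+U]\ge\bar\sigma^2/3$ for all drifts, barriers and chains, and the driftless unmodulated system is the only minimizer. Second, if the lower barrier is fixed and the drifts are nonnegative, then $v[U]\ge\bar\sigma^2/3$. A related identity shows that modulating the buffer of a balanced Brownian queue by an independent chain cannot improve the BRAVO constant. Third, if the input is an unmodulated Brownian motion with nonnegative drift and both barriers may move, then the infimum of $v[U]$ over systems with $N$ states is asymptotic to $2\sigma^2\log N/N$.

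The proofs compare the stationary distribution found in \cite{DK} with that of the time-reversed model. Several ingredients are classical. The reversed model enters as in Siegmund duality \cite{Si}, which is used for fixed barriers in \cite{Iv}. Variances of boundary functionals are commonly obtained from a Poisson equation, see \cite{GW}, and combining a forward with a backward martingale goes back to Lyons and Zheng \cite{LZ}. Our observation is that the average of the forward and backward variances contains a two-sample rank functional, of the kind studied by Lehmann \cite{Le} and by Birnbaum and Klose \cite{BK}. For the third result we also adapt the argument of Aldous and Shepp \cite{AS} on the least variable phase-type distribution.

Section~\ref{sec:model} sets up the model, a martingale and the time reversal. Section~\ref{sec:var} proves the general bound. Section~\ref{sec:fluid} treats fluid queues, where the lower barrier is zero. Section~\ref{sec:div} treats two moving barriers and gives the construction and the matching lower bound.

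\section{Model}\label{sec:model}

Let $J$ be an irreducible right continuous Markov chain on a set $E$ of $N$ states, with rate matrix $\matQ=(q_{ij})$ and stationary distribution $(\pi_i)$. Let $W$ be an independent standard Brownian motion. State $i$ has a drift $\mu(i)$, a diffusion coefficient $\sigma(i)$ and finite barriers $a(i)$, $b(i)$. Throughout we assume
\begin{equation}\label{eq:ass}
\sigma(i)>0\quad\text{and}\quad a(i)<b(i),\qquad i\in E.
\end{equation}
Put $X(t)=\int_0^t\sigma(J(s))\,dW(s)+\int_0^t\mu(J(s))\,ds$. The reflected process is
\[
Z(t)=Z(0)+X(t)+L(t)-U(t)\in[a(J(t)),b(J(t))].
\]
Here $L$ and $U$ are nondecreasing, right continuous and zero at time $0$. The measure $dL$ is carried by $\{t:Z(t)=a(J(t))\}$, and $dU$ is carried by $\{t:Z(t)=b(J(t))\}$. When $J$ enters state $j$, the content moves to the nearest point of $[a(j),b(j)]$.

The process $(Z,J)$ has a unique stationary distribution \cite[Section 3]{DK}, and unless stated otherwise we start from it. We write
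\[
\bar\sigma^2=\sum_i\pi_i\sigma^2(i),\qquad C=\max_i b(i)-\min_i a(i),
\]
and $F_i(z)=\Pr(Z(0)\le z\mid J(0)=i)$ for $z\in\R$. We use Theorem~1 of \cite{DK} in the following form. Under (\ref{eq:ass}), $F_i$ is twice continuously differentiable on $[a(i),b(i)]$, it satisfies $F_i(a(i))=0$ and $F_i(b(i))=1$, and on this interval
\begin{equation}\label{eq:F}
\tfrac12\sigma^2(i)F_i''-\mu(i)F_i'+\frac1{\pi_i}\sum_j\pi_jq_{ji}F_j=0 .
\end{equation}
The support of $F_i$ is all of $[a(i),b(i)]$. Indeed, $J$ stays in $i$ during $[0,1]$ with positive probability, and an ordinary reflected Brownian motion has full support at time $1$.

The \emph{reversed model} has rates $\tilde q_{ij}=\pi_jq_{ji}/\pi_i$, drifts $-\mu(i)$, and the same diffusion coefficients and barriers. We mark its quantities with a tilde, except that we write $G_i$ for $\tilde F_i$. For this model (\ref{eq:F}) becomes
\begin{equation}\label{eq:G}
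\tfrac12\sigma^2(i)G_i''+\mu(i)G_i'+\sum_jq_{ij}G_j=0\quad\text{on }[a(i),b(i)].
\end{equation}
Reversing twice gives back the original model.

\subsection{A martingale for the regulators}

For $z\in\R$ let
\[
h(z,i)=c_i+\int_{-\infty}^zG_i(y)\,dy .
\]
This function is convex in $z$. It is constant below $a(i)$ and has slope one above $b(i)$. We choose the constants $c_i$ so that, for some number $\ell$,
\begin{equation}\label{eq:Poisson}
\tfrac12\sigma^2(i)h''(z,i)+\mu(i)h'(z,i)+\sum_jq_{ij}h(z,j)=\ell,\qquad a(i)\le z\le b(i).
\end{equation}
To see that this is possible, note that by (\ref{eq:G}) the left side does not depend on $z$. It therefore equals $\lambda_i+(\matQ c)_i$, where $\lambda_i$ does not depend on $c$. By irreducibility, $\matQ c=\ell{\bf 1}-\lambda$ has a solution when $\ell=\sum_i\pi_i\lambda_i$. In the same way, with $\kappa=\sum_i\pi_i\mu(i)$, we choose $\phi$ such that $\matQ\phi=\kappa{\bf 1}-\mu$.

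For real $\alpha$ we write
\[
v_\alpha=v[(1-\alpha)U+\alpha L],
\]
so that $v[U]=v_0$ and $v[L+U]=4v_{1/2}$.

\begin{lemma}\label{lem:mart}
Let $K(t)=h(Z(t),J(t))$. Then
\begin{equation}\label{eq:M}
M(t)=U(t)-\ell t+K(t)-K(0)
\end{equation}
is a martingale, $\E U(t)=\ell t$ and $\E M(t)^2=v_0t$. For every $\alpha$ the limit $v_\alpha$ exists, equals $v[U-\alpha X]$, and is given by
\begin{equation}\label{eq:valpha}
v_\alpha=\sum_i\pi_i\sigma^2(i)\int(G_i-\alpha)^2\,dF_i+\Gamma_\alpha ,
\end{equation}
where
\[
\Gamma_\alpha=\sum_{i\ne j}\pi_iq_{ij}\int\big(h(z,j)-h(z,i)-\alpha(\phi_j-\phi_i)\big)^2\,dF_i(z).
\]
\end{lemma}

\begin{proof}
We have $h'(a(i),i)=0$ and $h'(b(i),i)=1$. So while $J=i$, It\^o's formula gives
\[
d(K+U)=\big(\tfrac12\sigma^2(i)h''(Z,i)+\mu(i)h'(Z,i)\big)\,dt+\sigma(i)G_i(Z)\,dW .
\]
If $J$ jumps from $i$ to $j$ at time $t$, the form of $h(\cdot,j)$ outside $[a(j),b(j)]$ shows that $K+U$ jumps by $h(Z(t-),j)-h(Z(t-),i)$. By (\ref{eq:Poisson}), $M$ is the sum of $\int\sigma(J)G_J(Z)\,dW$ and the compensated sum of these bounded jumps. Likewise,
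\[
M^X(t)=X(t)-\kappa t+\phi_{J(t)}-\phi_{J(0)}
\]
is the sum of $\int\sigma(J)\,dW$ and the compensated jumps of $\phi_J$.

By stationarity, the expected quadratic variation of $M-\alpha M^X$ on $[0,t]$ is $t$ times the right side of (\ref{eq:valpha}). Both $U-\alpha X$ and $(1-\alpha)U+\alpha L$ differ from this martingale by a deterministic linear function and a bounded process, which do not affect the asymptotic variance. Taking expectations in (\ref{eq:M}) gives $\E U(t)=\ell t$.\qed
\end{proof}

\subsection{Time reversal}

We need the minimality of the regulators. Comparison results of this type are well known, see for instance \cite{BKR}. We include a proof of the form used here.

\begin{lemma}\label{lem:min}
Fix the paths of $X$ and $J$. Let $L'$ and $U'$ be nondecreasing right continuous functions, zero at time $0$, such that $Z'=Z'(0)+X+L'-U'$ stays between the barriers on $[0,t]$. Then
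\[
U(t)\le U'(t)+(Z(0)-Z'(0))^+,\qquad L(t)\le L'(t)+(Z'(0)-Z(0))^+ .
\]
\end{lemma}

\begin{proof}
The function $Y=Z-Z'$ has finite variation. Let $\psi(s)=1$ if $Y(s)>0$ or $Z(s)=b(J(s))$, and let $\psi(s)=0$ otherwise. Then $\psi(s)$ is a subgradient of $y\mapsto y^+$ at $Y(s)$. The continuous part of $dY$ does not charge $\{Y=0\}$. Hence the chain rule, with convexity at the jumps, gives
\[
Y(t)^+-Y(0)^+\le\int_{(0,t]}\psi\,(dL-dU-dL'+dU').
\]
At the upper barrier $\psi=1$. At the lower barrier $Y\le0$, so $\psi=0$ by (\ref{eq:ass}). The integral is therefore at most $U'(t)-U(t)$. The second inequality is symmetric.\qed
\end{proof}

\begin{lemma}\label{lem:rev}
For every real $\alpha$, $v_\alpha=\tilde v_{1-\alpha}$.
\end{lemma}

\begin{proof}
Fix $t$. For $0\le s\le t$ let $\tilde J(s)=J((t-s)-)$ and $\tilde X(s)=X(t-s)-X(t)$, where a left limit at $0$ means the value at $0$. This pair has the law of the chain and the input of the reversed model. Draw $\tilde Z(0)$ from $G_{\tilde J(0)}$, using independent randomness, and reflect. This gives the stationary reversed model on $[0,t]$.

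The path $s\mapsto Z((t-s)-)$ stays between the reversed barriers. It is driven by $\tilde X$, pushed up by the reversed increments of $U$, and pushed down by those of $L$. Lemma~\ref{lem:min} gives $\tilde U(t)\le L(t)+C$ and $\tilde L(t)\le U(t)+C$. Reversing $\tilde Z$ instead gives the same inequalities with the two models exchanged. Thus $|\tilde U(t)-L(t)|\le C$ and $|\tilde L(t)-U(t)|\le C$. Since $C$ does not depend on $t$, the claim follows.\qed
\end{proof}

\section{Asymptotic Variance}\label{sec:var}

We call the model \emph{plain} if all drifts are zero and none of $\sigma(i)$, $a(i)$, $b(i)$ depends on $i$.

\begin{theorem}\label{thm:main}
Under (\ref{eq:ass}),
\begin{equation}\label{eq:main}
v[L+U]=\frac{\bar\sigma^2}{3}+2\sum_i\pi_i\sigma^2(i)\int(F_i-G_i)^2\,dF_i+2\big(\Gamma_{1/2}+\tilde\Gamma_{1/2}\big).
\end{equation}
In particular $v[L+U]\ge\bar\sigma^2/3$, with equality if and only if the model is plain.
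\end{theorem}

\begin{proof}
Apply (\ref{eq:valpha}) to $v_\alpha$ and to $\tilde v_{1-\alpha}$, and take the average. By Lemma~\ref{lem:rev},
\begin{equation}\label{eq:avg}
v_\alpha=B_\alpha+\tfrac12\big(\Gamma_\alpha+\tilde\Gamma_{1-\alpha}\big),
\end{equation}
where
\begin{equation}\label{eq:Bdef}
B_\alpha=\frac12\sum_i\pi_i\sigma^2(i)\left(\int(G_i-\alpha)^2\,dF_i+\int(1-F_i-\alpha)^2\,dG_i\right).
\end{equation}
Fix $i$ and put $u=F_i-1+\alpha$ and $w=G_i-\alpha$. Both are continuous and nondecreasing. The first runs from $\alpha-1$ to $\alpha$, and the second from $-\alpha$ to $1-\alpha$. Integration by parts gives $\int u^2\,dw=\alpha(1-\alpha)-2\int uw\,du$, and $\int u^2\,du=\frac13-\alpha(1-\alpha)$. Therefore
\[
\int w^2\,du+\int u^2\,dw=2\alpha(1-\alpha)-\frac13+\int(w-u)^2\,du .
\]
For $\alpha=1/2$ this is a form of Lehmann's two-sample identity \cite{Le}. Summing over $i$,
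\begin{equation}\label{eq:B}
B_\alpha=\bar\sigma^2\Big(\alpha(1-\alpha)-\frac16\Big)+\frac12\sum_i\pi_i\sigma^2(i)\int(G_i-F_i+1-2\alpha)^2\,dF_i .
\end{equation}
Taking $\alpha=1/2$ in (\ref{eq:avg}) and (\ref{eq:B}) proves (\ref{eq:main}).

Suppose that $v[L+U]=\bar\sigma^2/3$. Since $F_i$ has support $[a(i),b(i)]$, we get $F_i=G_i$ for all $i$. Also $\Gamma_{1/2}=0$, so if $q_{ij}>0$ then $h(\cdot,j)-h(\cdot,i)$ is constant on $[a(i),b(i)]$. Thus $G_j=G_i$ on this interval. As $G_i$ rises from $0$ to $1$ there, the two agree on $\R$. By irreducibility all the $F_i$ and $G_i$ equal one function $G$, and all the intervals equal its support $[a,b]$.

Now (\ref{eq:F}) and (\ref{eq:G}) read $\frac12\sigma^2(i)G''\mp\mu(i)G'=0$. Hence $\mu(i)=0$ and $G'=1/(b-a)$. Then $\phi$ is constant, and $\Gamma_{1/2}=0$ gives $h(\cdot,j)=h(\cdot,i)$ whenever $q_{ij}>0$. Equation (\ref{eq:Poisson}) reduces to $\sigma^2(i)=2\ell(b-a)$, so the model is plain.

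Conversely, in a plain model the chain plays no role and we may take $N=1$. Then $F_1=G_1$ and there are no jump terms.\qed
\end{proof}

The same computation bounds the variance of $U$ alone, in terms of
\[
\theta=\frac1{\bar\sigma^2}\sum_i\pi_i\sigma^2(i)\int G_i\,dF_i
=\frac1{\bar\sigma^2}\sum_i\pi_i\sigma^2(i)\int(1-F_i)\,dG_i .
\]
The exponent $3/2$ below is the one in the bound of Birnbaum and Klose \cite{BK} for the Mann--Whitney statistic. The Cauchy--Schwarz inequality applied to (\ref{eq:valpha}) gives only the exponent $2$, which would not suffice for our proof in Section~\ref{sec:div}.

\begin{corollary}\label{cor:theta}
Under (\ref{eq:ass}),
\[
v[U]\ge\bar\sigma^2\Big(\theta-\frac16\Big)\qquad\text{and}\qquad v[U]\ge\frac{\bar\sigma^2}{3}\,(2\theta\wedge1)^{3/2}.
\]
\end{corollary}

\begin{proof}
Let $0\le\alpha\le1/2$. Since $G_i\ge0$, each integral in (\ref{eq:B}) is at least
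\[
\int_0^{1-2\alpha}(1-2\alpha-y)^2\,dy=\frac{(1-2\alpha)^3}{3}.
\]
So $B_\alpha\ge\bar\sigma^2(\alpha^2-\frac43\alpha^3)$. Expanding the squares in (\ref{eq:Bdef}) gives
\begin{equation}\label{eq:Bquad}
B_\alpha=B_0+\bar\sigma^2(\alpha^2-2\alpha\theta).
\end{equation}
Hence $v[U]\ge B_0\ge\bar\sigma^2(2\alpha\theta-\frac43\alpha^3)$. The choice $\alpha=1/2$ gives the first bound, and also the second when $\theta\ge1/2$. When $\theta<1/2$, take $\alpha=\sqrt{\theta/2}$.\qed
\end{proof}

\section{Fluid queues with a variable buffer}\label{sec:fluid}

In this section $a(i)=0$ for all $i$. Then $Z$ is the content of a fluid queue with buffer size $b(J(t))$, and $U$ is the amount of fluid lost. Fixing the lower barrier ties $\theta$ to the drifts.

\begin{theorem}\label{thm:fluid}
Assume (\ref{eq:ass}) and $a(i)=0$ for all $i$. Then
\begin{equation}\label{eq:fluid}
v[U]\ge\frac{\bar\sigma^2}{3}+\sum_i\pi_i\mu(i)\int_0^{b(i)}(1-F_i(z))(1-G_i(z))\,dz .
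\end{equation}
If all drifts are nonnegative, then $v[U]\ge\bar\sigma^2/3$, with equality if and only if the model is plain. If all drifts are zero, then for every real $\alpha$
\begin{equation}\label{eq:allalpha}
v_\alpha=\tfrac14v[L+U]+\bar\sigma^2\big(\alpha-\tfrac12\big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The tails $\bar F_i=1-F_i$ and $\bar G_i=1-G_i$ also satisfy (\ref{eq:F}) and (\ref{eq:G}), respectively. For $z>0$ define
\[
\Psi=\sum_i\pi_i\Big(\tfrac12\sigma^2(i)\big(\bar F_i'\bar G_i-\bar F_i\bar G_i'\big)-\mu(i)\bar F_i\bar G_i\Big).
\]
Both tails vanish from $b(i)$ on. So $\Psi$ is continuous and piecewise continuously differentiable on $(0,\infty)$, and it is zero for large $z$. Away from the points $b(i)$,
\[
\Psi'=-\sum_{i,j}\bar G_i\,\pi_jq_{ji}\,\bar F_j+\sum_{i,j}\bar F_i\,\pi_iq_{ij}\,\bar G_j=0 .
\]
Here the states $i$ with $b(i)<z$ may be included in both sums, because they contribute zero. Thus $\Psi=0$. Integrating over $(0,\infty)$ gives
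\begin{equation}\label{eq:theta}
\bar\sigma^2\Big(\theta-\frac12\Big)=\sum_i\pi_i\mu(i)\int_0^{b(i)}\bar F_i\bar G_i\,dz ,
\end{equation}
and (\ref{eq:fluid}) follows from Corollary~\ref{cor:theta}.

If all drifts are zero, then $\theta=1/2$, and $\Gamma_\alpha$ and $\tilde\Gamma_\alpha$ do not depend on $\alpha$. So (\ref{eq:avg}) and (\ref{eq:Bquad}) give (\ref{eq:allalpha}).

Finally, let the drifts be nonnegative. The integrals in (\ref{eq:fluid}) are positive, so $v[U]=\bar\sigma^2/3$ forces all drifts to be zero. In that case (\ref{eq:allalpha}) shows that $v[U]=\bar\sigma^2/3$ is equivalent to $v[L+U]=\bar\sigma^2/3$, and Theorem~\ref{thm:main} applies.\qed
\end{proof}

\subsection{The output of a balanced Brownian queue}

Let $X=X_A-X_S$, where the arrivals $X_A$ and the potential services $X_S$ are independent Brownian motions with a common drift and with variances $\sigma_A^2$ and $\sigma_S^2$. Assume $\sigma^2=\sigma_A^2+\sigma_S^2>0$. The chain is independent of both and modulates only the buffer size $b(i)>0$, as in \cite[Section 4.1]{DK}. The output is $D=X_S-L$.

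\begin{corollary}
In this queue $v[D]\ge(\sigma_A^2+\sigma_S^2)/3$, with equality if and only if the buffer size is constant.
\end{corollary}

\begin{proof}
Let $\alpha=\sigma_A^2/\sigma^2$. Up to a bounded process, $D$ equals
\[
X_A-U=(X_A-\alpha X)-(U-\alpha X).
\]
The first term is a Brownian motion with variance $\sigma^2\alpha(1-\alpha)$, independent of $(X,J,Z(0))$. By (\ref{eq:allalpha}),
\[
v[D]=\sigma^2\alpha(1-\alpha)+v_\alpha=\tfrac14\sigma^2+\tfrac14v[L+U].
\]
The claim follows from Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Dividend Payout with Two Synchronized Barriers}\label{sec:div}

Now let the input be an ordinary Brownian motion with drift $\mu\ge0$ and variance $\sigma^2>0$. We think of a company that pays dividends $U$ at the upper barrier and receives capital $L$ at the lower one. Unlike in \cite[Section 5]{DK}, the process is not stopped at ruin. The chain serves as a schedule for the two barriers.

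By Theorem~\ref{thm:fluid}, a schedule for the upper barrier alone cannot bring $v[U]$ below $\sigma^2/3$. A schedule for both barriers can. Let $m_N(\mu,\sigma)$ be the infimum of $v[U]$ over all irreducible chains with $N$ states and all barriers $a(i)<b(i)$.

\begin{theorem}\label{thm:N}
For every $\mu\ge0$ and $\sigma>0$,
\[
m_N(\mu,\sigma)=(2+o(1))\,\sigma^2\,\frac{\log N}{N}\qquad\text{as }N\to\infty .
\]
\end{theorem}

The next two subsections prove the two inequalities. Both use Brownian scaling. For $c>0$, the process $(Z(c^2t)/(c\sigma),J(c^2t))$ is a model of the same kind, and the parameters change as follows:
\begin{equation}\label{eq:scale}
(\sigma,\ \mu,\ \ell,\ v[U])\longmapsto(1,\ c\mu/\sigma,\ c\ell/\sigma,\ v[U]/\sigma^2).
\end{equation}

\subsection{A cyclic schedule}

The schedule waits for an Erlang time, raises the surplus to at least a level $x$, and then pays out everything. The payment is exactly $x$ unless the Brownian motion has gained more than $x$.

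Let $N$ be large, $n=N-2$, $x=\sqrt{2\log n}$ and $0<\varepsilon<1/(x+1)$. By (\ref{eq:scale}) with $c=\varepsilon$, we may work with variance $1$ and drift $\varepsilon\mu/\sigma$. The chain visits the states $0,1,\dots,n+1$ cyclically, with the following parameters:
\[
\begin{array}{c|c|c}
\text{state}&\text{exit rate}&[a(i),b(i)]\\ \hline
0&1/\varepsilon&[-1/\varepsilon,\,0]\\
1,\dots,n&n&[-1/\varepsilon,\,1/\varepsilon]\\
n+1&1/\varepsilon&[x,\,1/\varepsilon]
\end{array}
\]
At each entrance to state $0$ the surplus jumps to $0$, so these epochs are regeneration points. Let $\tau$ be the length of a cycle, and let $O$ be the dividends paid in it, including the final jump. The increment of $M$ over the cycle is $O-\ell\tau$. The renewal-reward theorem, applied to $U$ and to the predictable quadratic variation of $M$, gives
\begin{equation}\label{eq:regen}
\ell=\frac{\E O}{\E\tau},\qquad v[U]=\frac{\E(O-\ell\tau)^2}{\E\tau}.
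\end{equation}

Write $\tau=\gamma+\varepsilon(e_0+e_1)$. Here $\gamma$ is Erlang with mean $1$ and variance $1/n$, and $e_0,e_1$ are standard exponential variables. Let $\varepsilon\downarrow0$, keeping these variables and $W$ fixed. For small $\varepsilon$ the barriers $\pm1/\varepsilon$ are not reached during the cycle. By continuity of $W$, almost surely
\[
\tau\to\gamma,\qquad O\to x+\Xi,\qquad\text{where }\Xi=(W(\gamma)-x)^+ .
\]

These limits also hold in $L^2$, by dominated convergence. To obtain a dominating variable, let $Z^\circ$ be the reflection of $W$ in $[-1,0]$ started at $0$, with upper regulator $U^\circ$. Apply Lemma~\ref{lem:min} to the path that equals $Z^\circ+x+1$ in state $n+1$ and $Z^\circ$ in the other states. With $\bar\tau=\gamma+e_0+e_1$ this gives
\[
O\le U^\circ(\bar\tau)+(\mu/\sigma)\bar\tau+x+1 .
\]
By It\^o's formula for $(Z^\circ+1)^2/2$, we have $\E U^\circ(t)^2\le\mathrm{const}\cdot(1+t^2)$. Since $\bar\tau$ is independent of $W$, the bound is square integrable.

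So, by (\ref{eq:regen}),
\[
\lim_{\varepsilon\downarrow0}v[U]^{1/2}
=\big\|\Xi-\E\Xi-(x+\E\Xi)(\gamma-1)\big\|_2
\le\|\Xi\|_2+\frac{x+\|\Xi\|_2}{\sqrt n}.
\]
Since $(y^+)^2\le x^{-2}e^{xy}$,
\[
\E\Xi^2\le x^{-2}e^{-x^2}\,\E e^{x^2\gamma/2}
=\frac{1}{x^2n^2}\Big(1-\frac{\log n}{n}\Big)^{-n}=\frac{1+o(1)}{x^2n}.
\]
The limit of $v[U]$ is thus at most $(1+o(1))\,x^2/n$. This proves the upper bound in Theorem~\ref{thm:N}.

\subsection{The lower bound}

Consider any sequence of models with $N\to\infty$ in which $v[U]$ is at most a constant times $\sigma^2\log N/N$. Since $U(1)\ge X(1)-C$, we have $\ell>0$. By (\ref{eq:scale}) we may therefore assume
\[
\sigma=1,\qquad \ell=\sqrt{2\log N},
\]
with a nonnegative drift $\mu$ that may depend on $N$. Write $v=v[U]$. It suffices to show that
\begin{equation}\label{eq:goal}
\liminf_{N\to\infty}\,\frac{Nv}{\ell^2}\ge1 .
\end{equation}
We prove two opposing estimates on the gaps between visits to the upper barrier. Short gaps require too much injected capital. Long gaps cannot be timed accurately with $N$ states.

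For a process $Y$ write $Y[s,t]=Y(t)-Y(s)$. Put $\hat L(t)=L(t)+\mu t$. This process is nondecreasing, and
\[
Z[s,t]=W[s,t]+\hat L[s,t]-U[s,t],\qquad \E\hat L(t)=\ell t .
\]
Fix $0<\varepsilon<1$ and a horizon $H>1$. All limits below are taken as $N\to\infty$ with $\varepsilon$ and $H$ fixed. Let $M^*$ and $W^*$ be the suprema of $|M|$ and $|W|$ on $[0,H]$. By Doob's inequalities,
\begin{equation}\label{eq:Doob}
\Pr(M^*\ge r)\le vH/r^2,\qquad \E M^*\le2\sqrt{vH}\to0 .
\end{equation}

Call $t$ a \emph{contact time} if $Z(t)=b(J(t))$. Let $s_0=0$, and let $s_{k+1}$ be the first contact time in $[s_k+\varepsilon,\infty)$, or $\infty$ if there is none. A finite infimum is attained, by right continuity. Let $m=\max\{k:s_k\le H\}$, so that $m\le H/\varepsilon$. For $0\le k\le m$ put
\[
g_k=(s_{k+1}\wedge H)-s_k,\qquad I_k=[s_k+\varepsilon,\ s_{k+1}\wedge H).
\]
Then $\sum_{k=0}^m g_k=H$. The interval $I_k$ has length $|I_k|=(g_k-\varepsilon)^+$. It contains no contact time, so $U$ is constant on it.

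\begin{lemma}\label{lem:short}
$\displaystyle(1-\varepsilon)\,\E\sum_{k=1}^{m-1}\sqrt{g_k}\le H+o(1)$.
\end{lemma}

\begin{proof}
The function $z\mapsto z-h(z,i)$ is nondecreasing. So with $\rho(i)=b(i)-h(b(i),i)$ we have $Z(t)-K(t)\le\rho(J(t))$, with equality at contact times. Put $\Lambda(t)=\rho(J(t))+\ell t$, which depends on the chain only. By (\ref{eq:M}), if $s$ is a contact time and $t\ge s$, then
\begin{equation}\label{eq:key}
W[s,t]+\hat L[s,t]-M[s,t]\le\Lambda[s,t],
\end{equation}
with equality if $t$ is also a contact time.

Let $y=(1-\varepsilon)\ell$. For $1\le k\le H/\varepsilon$ define
\[
T_k=\inf\big\{t\in[s_k+\varepsilon,H]:\ \Lambda[s_k,t]\le y\sqrt{t-s_k}\,\big\},
\]
where $\inf\emptyset=\infty$. If $T_k$ is finite, the defining inequality holds at $T_k$ by right continuity.

Let $\mathcal G_t$ be the usual augmentation of the filtration generated by $Z(0)$, the whole path of $J$, and $W$ up to time $t$. In this filtration $W$ is a Brownian motion and $s_k$ is a stopping time, and $T_k$ is $\mathcal G_{s_k}$-measurable. Hence, given $\mathcal G_{s_k}$ and on $\{T_k<\infty\}$, the event
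\[
W[s_k,T_k]\ge(y+1)\sqrt{T_k-s_k}
\]
has probability $\bar\Phi(y+1)$, where $\bar\Phi$ is the standard normal tail. On this event (\ref{eq:key}) gives $M[s_k,T_k]\ge\sqrt\varepsilon$, and so $M^*\ge\sqrt\varepsilon/2$. By (\ref{eq:Doob}),
\[
\Pr(T_k<\infty)\le\frac{4vH}{\varepsilon\,\bar\Phi(y+1)} .
\]
This tends to zero, because $\bar\Phi(y+1)=N^{-(1-\varepsilon)^2+o(1)}$ and $v\le N^{-1+o(1)}$.

So with probability tending to one all the $T_k$ are infinite. In that case, for $1\le k\le m-1$, equality in (\ref{eq:key}) gives
\[
\hat L[s_k,s_{k+1}]\ge y\sqrt{g_k}-2W^*-2M^* .
\]
Summing over $k$ and dividing by $\ell$,
\[
(1-\varepsilon)\sum_{k=1}^{m-1}\sqrt{g_k}-\frac{\hat L(H)}{\ell}\le\frac{2H(W^*+M^*)}{\varepsilon\ell}.
\]
The positive part of the left side therefore tends to zero in probability. It is always at most $H/\sqrt\varepsilon$, so its mean tends to zero as well. Since $\E\hat L(H)=\ell H$, the lemma follows.\qed
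\end{proof}

The next estimate follows the idea of Aldous and Shepp \cite{AS}: a function of an $N$-state chain that travels a distance $d$ accumulates quadratic variation at least $d^2/N$. The difficulty is that $K$ depends on $Z$ as well as on $J$. Corollary~\ref{cor:theta} shows that at most times this dependence is weak enough.

\begin{lemma}\label{lem:long}
$\displaystyle\E\sum_{k=0}^m|I_k|^2\le\frac{Nv}{\ell^2}\,H+o(1)$.
\end{lemma}

\begin{proof}
Let $n=\lceil N^{6/5}\rceil$, $\delta=H/n$ and $\eta=N^{-3/5}$. Put $p(t)=G_{J(t)}(Z(t))$, so that $\E p(t)=\theta$. Call a point $t$ of the grid $\{0,\delta,\dots,n\delta\}$ \emph{good} if $p(t)\le\eta$. Let $\beta$ be $\delta$ times the number of grid points that are not good. For large $N$, Corollary~\ref{cor:theta} gives $\theta\le\frac12(3v)^{2/3}$. Therefore
\[
\E\beta\le(H+\delta)\,\theta/\eta\le N^{-1/15+o(1)}\to0 .
\]
Let $S$ be the sum of $M[t,t']^2$ over all pairs $t<t'$ of consecutive good points. The successive good points, padded with $H$, are stopping times for the filtration in which $M$ is a martingale. So $\E S\le\E M(H)^2=vH$. Let $S_k$ be the part of $S$ that comes from pairs lying in $I_k$. Then $\sum_kS_k\le S$. Finally, let
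\[
V=\sum_{j=1}^n\big|W[(j-1)\delta,j\delta]\big| .
\]
Since $\E V\le\sqrt{nH}$, the quantity $\eta\,\E V$ stays bounded.

Suppose that $I_k$ contains good points, say $t_0<\dots<t_e$. We erase the loops of the sequence $J(t_0),\dots,J(t_e)$. Start at $t_0$ and go to the last of these points at which the state is $J(t_0)$. Call this stretch a \emph{loop}; it may have length zero. Unless $t_e$ has been reached, make one \emph{step} to the next good point, and repeat from there. The loops are based at distinct states. So $[t_0,t_e]$ is divided into loops and at most $N$ steps.

At the two ends of a loop $[t,t']$ the state is the same, and $t'$ is good. By convexity of $h$,
\[
K[t,t']\le p(t')\,Z[t,t']\le\eta\big(\hat L[t,t']+|W[t,t']|\big).
\]
The loops thus contribute at most $\eta(\hat L(H)+V)$ to $K[t_0,t_e]$.

Since $U$ is constant on $I_k$, equation (\ref{eq:M}) gives
\[
K[t,t']=\ell(t'-t)+M[t,t'],\qquad t\le t'\text{ in }I_k .
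\]
The steps have total length at most $N\delta+\beta$. By the Cauchy--Schwarz inequality, they contribute at most $\ell(N\delta+\beta)+\sqrt{NS_k}$. Using the same formula for $K[t_0,t_e]$, we obtain
\[
\ell(t_e-t_0)-2M^*\le\eta(\hat L(H)+V)+\ell(N\delta+\beta)+\sqrt{NS_k}\,.
\]
As $|I_k|\le t_e-t_0+\beta+2\delta$, it follows that
\begin{equation}\label{eq:Ik}
|I_k|\le\frac{\sqrt{NS_k}}{\ell}+\xi,\qquad
\xi=2\beta+(N+2)\delta+\frac{2M^*+\eta\hat L(H)+\eta V}{\ell}.
\end{equation}
If $I_k$ contains no good point, then $|I_k|\le\beta+\delta$ and (\ref{eq:Ik}) still holds.

By (\ref{eq:Ik}),
\[
|I_k|^2-2\xi|I_k|\le\big((|I_k|-\xi)^+\big)^2\le NS_k/\ell^2 .
\]
Summing over $k$ gives $\sum_k|I_k|^2\le NS/\ell^2+2H\xi$. The estimates above, together with $N\delta\to0$ and $\ell\to\infty$, show that $\E\xi\to0$. Taking expectations completes the proof.\qed
\end{proof}

It remains to combine the two lemmas. For $g\ge0$ we have
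\[
\big((g-\varepsilon)^+\big)^2\ge g^2-2\varepsilon g,\qquad g^2+2\sqrt g\ge3g,\qquad g^2\ge3g-\tfrac94 .
\]
The second of these is the inequality between the arithmetic and geometric means. We use it for $1\le k\le m-1$, and we use the third for $k=0$ and $k=m$. Since $\sum_kg_k=H$,
\[
\sum_{k=0}^m|I_k|^2+2\sum_{k=1}^{m-1}\sqrt{g_k}\ \ge\ (3-2\varepsilon)H-\frac92 .
\]
Take expectations, apply Lemmas~\ref{lem:short} and~\ref{lem:long}, and divide by $H$:
\[
\liminf_{N\to\infty}\frac{Nv}{\ell^2}\ge3-2\varepsilon-\frac{2}{1-\varepsilon}-\frac{9}{2H}.
\]
Letting $H\to\infty$ and $\varepsilon\downarrow0$ gives (\ref{eq:goal}). This completes the proof of Theorem~\ref{thm:N}.\qed

\end{document}
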